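\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\Lip}{Lip}

\title{Four trunk functions determine a scalar SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SDEONet architecture of Eigel and Miranda is modelled on the Wiener chaos
expansion of the solution of a stochastic differential equation (SDE). Its trunk net
emulates the time-dependent chaos coefficients. We ask how many of these trunk
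functions are needed to determine all the others.

For autonomous scalar equations with Lipschitz coefficients and non-vanishing
diffusion, four suffice, and they involve only the first encoder variable.
Equivalently, the mixed moments $\E[X_tW_t^n]$, $n=0,1,2,3$, for one initial value
and on an arbitrarily short time interval, determine both the drift and the
diffusion coefficient. An error $\varepsilon$ in these data changes the coefficients
by $O(1/\log(1/\varepsilon))$ on compact sets. This rate is optimal, and no three
trunk functions of the first encoder variable suffice. If all encoder variables are
used, the smallest sufficient chaos order is two. In dimension two or more, or with
time-dependent coefficients, no finite chaos order is sufficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

A square integrable strong solution of a stochastic differential equation (SDE) has a
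Wiener chaos expansion
\begin{equation}\label{eq:chaos}
 X_t=\sum_\alpha x_\alpha(t)\Psi_\alpha,\qquad
 \Psi_\alpha=\prod_{i\ge0}H_{\alpha_i}(G_i),\qquad G_i=\int_0^Te_i(s)\dd W_s,
\end{equation}
where $H_n$ are the normalised Hermite polynomials and $(e_i)$ is the Haar basis of
$L^2([0,T])$. Eigel and Miranda \cite{EM} turn this expansion into a deep operator
network, the SDEONet. An encoder computes $G_0,\dots,G_{m-1}$, a branch net emulates
$p$ of the $\Psi_\alpha$, and a trunk net emulates the corresponding $x_\alpha$. We
therefore call the $x_\alpha$ \emph{trunk functions}.

An accurate truncation of \eqref{eq:chaos} needs large $m$ and $p$, see
\cite{HPS,EM}. Yet the whole expansion is generated by just two coefficient
functions, so one expects it to be redundant. The propagator system for the
$x_\alpha$ does not display this redundancy, since for nonlinear coefficients its
first few equations do not close. This leads to the question studied here:
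\emph{how many trunk functions determine all the others?}

We consider the autonomous scalar equation
\begin{equation}\label{eq:sde}
 \dd X_t=\mu(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad X_0=x_0,\quad t\in[0,T].
\end{equation}
The pair $(\mu,\sigma)$ is only assumed to lie in the class $\cC(K)$ defined by the
usual conditions
\[
 |\mu(x)|+|\sigma(x)|\le K(1+|x|),\qquad
 |\mu(x)-\mu(x')|+|\sigma(x)-\sigma(x')|\le K|x-x'|.
\]
The smallest encoder, $m=1$, retains only $G_0=W_T/\sqrt T$. Its trunk functions are
\[
 c_n(t):=\E[X_tH_n(G_0)],\qquad n\ge0 .
\]
A tilde marks the objects belonging to a second pair $(\tilde\mu,\tilde\sigma)$, with
the same $W$ and the same initial value $x_0=c_0(0)$.

The paper establishes the following.
\begin{itemize}
\item The four functions $c_0,c_1,c_2,c_3$ determine $\mu$ and $\sigma$, with a
logarithmic stability estimate. Neither the number of functions $c_n$ nor the rate
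can be improved.
\item With the full encoder, chaos order two is sufficient and order one is not.
\item For systems and for time-dependent coefficients, no finite order is sufficient.
\end{itemize}

\begin{theorem}[Four trunk functions determine the equation]\label{thm:main}
Let $(\mu,\sigma)\in\cC(K)$ with $\sigma(x_0)\neq0$, and let $I$ be the component of
$\{\sigma\ne0\}$ containing $x_0$. Let $J\subset I$ be compact and $0<\tau\le T$. There
is a constant $C$ such that, for all $(\tilde\mu,\tilde\sigma)\in\cC(K)$ and
$\varepsilon>0$,
\begin{equation}\label{eq:data}
 \max_{0\le n\le3}\ \sup_{0\le t\le\tau}|c_n(t)-\tilde c_n(t)|\le\varepsilon
\end{equation}
implies
\[
 \sup_J\big(|\mu-\tilde\mu|+|\sigma-\tilde\sigma|\big)\le\frac{C}{\log(2+1/\varepsilon)} .
\]
In particular, if $c_n=\tilde c_n$ on $[0,\tau]$ for $n\le3$, then
$(\mu,\sigma)=(\tilde\mu,\tilde\sigma)$ on $I$, and $X=\tilde X$ up to the first exit
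from $I$.
\end{theorem}

\begin{theorem}[Order two suffices for the full encoder]\label{thm:two}
Let $(\mu,\sigma)$, $I$ and $\tau$ be as above and $(\tilde\mu,\tilde\sigma)\in\cC(K)$.
If $x_\alpha=\tilde x_\alpha$ on $[0,\tau]$ for all $|\alpha|\le2$, then
$(\mu,\sigma)=(\tilde\mu,\tilde\sigma)$ on $I$.
\end{theorem}

The solution never leaves $I$ if $\sigma$ has no zero or, more generally, if the drift
does not point outwards at a finite endpoint of $I$. This covers the
Ornstein--Uhlenbeck process and the geometric Brownian motion used in \cite{EM}. In
all these cases the four functions determine every $x_\alpha$ on all of $[0,T]$. This
is a statement about the information they contain. The four-term truncation of
\eqref{eq:chaos} need not be close to $X$.

Formulas for the chaos kernels in terms of $(\mu,\sigma)$ go back to Veretennikov and
Krylov \cite{VK} and to Isobe and Sato \cite{IS}. In the opposite direction, Banek
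\cite{Ban} characterises the kernel sequences that come from an autonomous scalar
SDE, and recovers the coefficients from the kernels of \emph{all} orders. Truncated
expansions are used for parametric estimation in \cite{DPO}. We know of no earlier
result showing that finitely many orders, or finitely many trunk functions, identify
general coefficients.

The closest uniqueness theorem is due to Cristofol and Roques \cite{CR}. They recover
both coefficients from the first two moments of $X_t$, observed for an interval of
initial values. Other approaches use the time marginals \cite{TM}, or the invariant
density and an eigenpair of the generator \cite{HST}. Here the data are four functions
of time for a single initial value. No ergodicity is assumed, and no regularity beyond
Lipschitz continuity.

The proof draws on classical tools for inverse problems. We pass from a heat equation
to a wave equation by the Gaussian transform, as in Kannai \cite{Kan}. Integration
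along characteristics then gives a Volterra inequality, as in Romanov \cite{Rom}. As in
the method of Bukhgeim and Klibanov \cite{BK}, the unknown differences appear as
initial data. The localisation of the transform is in the spirit of Simon \cite{Sim}.
The mechanism specific to our problem is the following. At each time, the waves
arriving at $x_0$ carry four new numbers, namely $\mu$ and $\sigma$ at one point on
either side. The data test $\mu$ against the values, and $\sigma$ against the
derivatives, of cubic polynomials at these points. Two-point Hermite interpolation
separates the four numbers.

Section~\ref{sec:sde} rewrites the data as mixed moments and Section~\ref{sec:wave}
relates them to a wave equation. Section~\ref{sec:analysis} proves both theorems and
treats systems. Section~\ref{sec:examples} gives the examples that show optimality.
Three technical lemmas are proved in the appendix.

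\section{SDEs and trunk functions}\label{sec:sde}

\subsection{Definitions and notation}

After a translation, which changes $K$, we may assume $x_0=0$. After replacing $W$ by
$-W$ if necessary, we may assume $\sigma(0)>0$. Neither operation affects
\eqref{eq:data}. We write $\Delta\mu=\mu-\tilde\mu$, and likewise for other quantities.
The heat kernel is $g_t(r)=(2\pi t)^{-1/2}e^{-r^2/(2t)}$. The subscripts $r,x,y$ denote
partial derivatives, and $C^{1,1}_{\rm loc}$ is the space of functions with locally
Lipschitz first derivatives.

Constants $C,c>0$ may depend on $K$, $T$, $\tau$, on a radius $R$ that will be fixed, and
on a positive lower bound for $\sigma(0)$ and, where needed, for $\tilde\sigma(0)$.
They do not depend on the variables $t,z,\rho,N,\varepsilon$ below. We use freely the
standard bounds $\|X_t\|_{L^k}\le C_k$ and $\|X_t-X_s\|_{L^k}\le C_k|t-s|^{1/2}$, which are
uniform over $\cC(K)$.

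\subsection{Trunk functions of the first encoder variable}

Let $M_n(t)=\E[X_tW_t^n]$. Conditioning $H_n(G_0)$ on the past up to time $t$ gives
\begin{equation}\label{eq:cM}
 c_0=M_0,\quad c_1=\frac{M_1}{\sqrt T},\quad c_2=\frac{M_2-tM_0}{\sqrt2\,T},\quad
 c_3=\frac{M_3-3tM_1}{\sqrt6\,T^{3/2}} .
\end{equation}
For $z\in\mathbb C$ set $\Xi_t=(\mu+z\sigma)(X_t)e^{zW_t}$, and define
\[
 d_n(t):=\partial_z^n\E[\Xi_t]\big|_{z=0}=\E\big[\mu(X_t)W_t^n+n\sigma(X_t)W_t^{n-1}\big].
\]
Note that $d_0(0)=\mu(0)$ and $d_1(0)=\sigma(0)$. By It\^o's formula,
\begin{equation}\label{eq:Md}
 M_n'=d_n+\tbinom n2M_{n-2}.
\end{equation}

\begin{lemma}[Differentiation of the data]\label{lem:diff}
If \eqref{eq:data} holds with $\varepsilon\le1$, then
$|\Delta d_n|\le C\varepsilon^{1/3}$ on $[0,\tau]$ for $n\le3$.
\end{lemma}

\begin{proof}
By \eqref{eq:cM} and \eqref{eq:Md}, the integral of $\Delta d_n$ over any subinterval of
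$[0,\tau]$ is at most $C\varepsilon$ in modulus. Moreover,
$|\Delta d_n(t)-\Delta d_n(s)|\le C|t-s|^{1/2}$. Average over a subinterval of length
$\tau\varepsilon^{2/3}$ that contains $t$.
\end{proof}

\section{Wave representation}\label{sec:wave}

This section concerns a single pair $(\mu,\sigma)\in\cC(K)$ with $\sigma(0)>0$. We show
that $d_n$ is, up to an exponentially small remainder, the Gaussian transform of the
trace of a wave.

\subsection{The wave equation}

Let $\varphi'=\sigma(\varphi)$ and $\varphi(0)=0$. Then $\varphi:\R\to I$ is a
$C^{1,1}_{\rm loc}$ diffeomorphism with $|\varphi''|\le K\varphi'$, so that
\[
 \sigma(0)e^{-K|y|}\le\varphi'(y)\le\sigma(0)e^{K|y|}.
\]
We identify functions of $x\in I$ with functions of the Lamperti coordinate
$y=\varphi^{-1}(x)$. Set
\[
 b=\frac{\mu\circ\varphi-\varphi''/2}{\varphi'},\qquad B(y)=\int_0^yb(y')\dd y'.
\]
On bounded sets, $b$ is bounded in terms of $K$ and a lower bound for $\sigma(0)$. The
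operator we need has the two forms
\begin{equation}\label{eq:A}
 A_z:=\sigma^2\partial_x^2+2(\mu+z\sigma)\partial_x+z^2=(\partial_y+z)^2+2b\,\partial_y .
\end{equation}
Write $\cD_\rho=\{(r,y):|r|+|y|\le\rho\}$.

\begin{lemma}[Bounds for the wave]\label{lem:wave}
For $z\in\mathbb C$ there is $h\in C^{1,1}_{\rm loc}(\R^2)$, odd in $r$, such that
\[
 h_{rr}=A_zh\ \text{ a.e.},\qquad h(0,\cdot)=0,\qquad h_r(0,\cdot)=\mu+z\sigma .
\]
The values of $h$, $h_r$ and $h_y$ are entire in $z$. Let
$v=h_r-(\mu(0)+z\sigma(0))\cosh(zr)$. If $0<\rho\le R$ and $|z|\le1/\rho$, then on
$\cD_{2\rho}$
\begin{equation}\label{eq:wavebounds}
 |v|+|h_x|\le C,\qquad \Lip(v)+|h_{xx}|\le C/\rho .
\end{equation}
\end{lemma}

The \emph{traces} of the wave are
\[
 a_n(r):=\partial_z^nh_r(r,0)\big|_{z=0},\qquad n=0,1,2,3 .
\]
Apply Cauchy's estimate on $|z|=1/\rho$ to the difference quotients of $v(\cdot,0)$. It
shows that $\partial_z^nv(\cdot,0)|_{z=0}$ has Lipschitz constant at most $C\rho^{n-1}$ on
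$[0,\rho]$. We use this with $\rho=R$ if $n=0$, and with all $\rho\le R$ if $n\ge1$. For two
equations we obtain, for a.e.\ $r\in[0,R]$,
\begin{equation}\label{eq:alip}
 |\Delta a_n'(r)|\le C\big(r^{(n-1)_+}+|\Delta\mu(0)|+|\Delta\sigma(0)|\big).
\end{equation}

\subsection{The Gaussian transform}

Fix an even smooth cut-off $\chi$ that equals $1$ on $[-R,R]$ and vanishes outside
$[-R-1,R+1]$. Let $\zeta$ be the first exit time of $X$ from $\varphi((-R,R))$, and put
\begin{equation}\label{eq:w}
 w(t,x)=\int_\R g_t(r)\chi(r)h_r(r,x)\dd r=-\int_\R(g_t\chi)'(r)h(r,x)\dd r .
\end{equation}

\begin{lemma}[Representation of the data]\label{lem:trans}
For $0<t\le T$ and $|z|\le1/(R+1)$ we have $\mathbb P(\zeta\le t)\le Ce^{-R^2/(2t)}$ and
\begin{equation}\label{eq:ito}
 \Big\|\Xi_t-w(t,0)-\int_0^{t\wedge\zeta}e^{zW_u}(\sigma w_x+zw)(t-u,X_u)\dd W_u\Big\|_{L^2}
 \le Ce^{-R^2/(8t)} .
\end{equation}
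Moreover, for $n\le3$,
\begin{equation}\label{eq:trans}
 \Big|d_n(t)-2\int_0^Rg_t(r)a_n(r)\dd r\Big|\le Ce^{-R^2/(8t)} .
\end{equation}
\end{lemma}

\section{Stability analysis}\label{sec:analysis}

We follow the error from the data $d_n$ to the traces $a_n$, and from the traces to the
coefficients. The logarithmic loss occurs in the first step only.

\subsection{Inversion error}

\begin{lemma}[Local inversion of the Gaussian transform]\label{lem:inv}
Let $R=9\rho_0>0$ and $n\in\{0,1,2,3\}$. Let $N\ge\max\{3,\rho_0^2/\tau\}$ be an odd integer
and $\delta=2^{-18N}$. Suppose that $a$ is Lipschitz on $[0,R]$ and that
\[
 |a'(r)|\le\Lambda\big(r^{(n-1)_+}+\delta\big)\ \text{ a.e.},\qquad
 \Big|\int_0^Rg_t\,a\dd r\Big|\le\Lambda\big(\delta+e^{-R^2/(8t)}\big)\ \text{ for }0<t\le\tau .
\]
Then $|a(\rho)|\le C\Lambda\rho^n/N$ for $1/N\le\rho\le\rho_0$, where $C$ depends only on $\rho_0$.
\end{lemma}

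\subsection{Coefficient error}

Consider two equations, and let $y$ be the Lamperti coordinate of the first. We call
$\rho\in(0,R]$ \emph{admissible} if $\tilde\sigma\ge\sigma/2$ on $\varphi([-\rho,\rho])$. We
compare the two waves at the same point $x$, which avoids derivatives of $\Delta\mu$
and $\Delta\sigma$. For admissible $\rho$, set
\[
 V(r,y)=h(r,x)-\tilde h(r,x),\qquad x=\varphi(y),\quad |y|\le\rho .
\]
Define
\begin{gather*}
 f_\pm=e^{B(\pm\rho)}\Delta\mu(\varphi(\pm\rho)),\qquad
 \lambda_\pm=\rho^{-1}e^{B(\pm\rho)}\Delta\sigma(\varphi(\pm\rho)),\\
 \omega_\rho(y)=|\Delta\mu(\varphi(y))|+\rho^{-1}|\Delta\sigma(\varphi(y))|,\\
 \theta(\rho)=\omega_\rho(\rho)+\omega_\rho(-\rho),\qquad
 \Theta(\rho)=\int_{-\rho}^\rho\omega_\rho(y)\dd y .
\end{gather*}

\begin{lemma}[Leading part of the incoming waves]\label{lem:key}
For admissible $\rho$, for $n\le3$ and for either sign,
\begin{equation}\label{eq:key}
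 \Big|\rho^{-n}\partial_z^n\big[V_r\pm(V_y+zV)\big](\rho,0)\Big|_{z=0}
 -(\pm1)^n(f_\pm\pm n\lambda_\pm)\Big|\le C\Theta(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Let $|z|\le1/\rho$ and work on the triangle $\cD_\rho\cap\{r\ge0\}$. There
\[
 V_{rr}=A_zV+F,\qquad
 F=(\sigma^2-\tilde\sigma^2)\tilde h_{xx}+2(\Delta\mu+z\Delta\sigma)\tilde h_x ,
\]
with $V=0$ and $V_r=\Delta\mu+z\Delta\sigma$ at $r=0$. Admissibility gives
$|\tilde\varphi^{-1}(\varphi(y))|\le2|y|$. So \eqref{eq:wavebounds} applies to $\tilde h$
and yields $|F|\le C\omega_\rho(y)$ a.e.

Put $U=e^{zy}V$, $P=U_r+U_y$ and $Q=U_r-U_y$. These functions are Lipschitz. At $r=0$ we
have $U=0$ and $P=Q=e^{zy}(\Delta\mu+z\Delta\sigma)$. By \eqref{eq:A},
\begin{equation}\label{eq:PQ}
 (\partial_r-\partial_y)P=(\partial_r+\partial_y)Q=S:=b(P-Q)-2bzU+e^{zy}F .
\end{equation}
Let $\ell(r)=\int_{|y|\le\rho-r}(|P|+|Q|)(r,y)\dd y$. Then $\ell(0)\le C\Theta(\rho)$.
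Differentiating and using \eqref{eq:PQ}, we get for a.e.\ $r$
\[
 \ell'(r)+2|Q(r,\rho-r)|+2|P(r,r-\rho)|\le2\int_{|y|\le\rho-r}|S(r,y)|\dd y .
\]
Since $2U_r=P+Q$, we have $\int_{|y|\le\rho-r}|U(r,y)|\dd y\le\int_0^r\ell(s)\dd s$. As
$|z|r\le1$, the right-hand side of the differential inequality is at most
$C(\sup_{s\le r}\ell(s)+\Theta(\rho))$. Gr\"onwall's lemma gives $\ell\le C\Theta(\rho)$, and
therefore
\begin{equation}\label{eq:edge}
 \int_0^\rho\big(|Q(r,\rho-r)|+|P(r,r-\rho)|\big)\dd r\le C\Theta(\rho).
\end{equation}
The derivative of $U$ along the edge $y=\rho-r$ is $Q$, and along the edge $y=r-\rho$ it
is $P$. Hence $|U|\le C\Theta(\rho)$ on both edges.

The integrating factor $e^B$ removes the diagonal terms in \eqref{eq:PQ}. Almost
everywhere,
\begin{align*}
 |(\partial_r-\partial_y)(e^BP)|&\le C(|Q|+|zU|+\omega_\rho),\\
 |(\partial_r+\partial_y)(e^BQ)|&\le C(|P|+|zU|+\omega_\rho).
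\end{align*}
The functions $e^BP$ and $e^BQ$ are Lipschitz and the right-hand sides are continuous.
The integrated inequalities thus hold along every characteristic segment, including
the two edges. By \eqref{eq:edge} and the bound on $U$,
\[
 |P(\rho,0)-e^{B(\rho)}P(0,\rho)|+|Q(\rho,0)-e^{B(-\rho)}Q(0,-\rho)|\le C\Theta(\rho).
\]
In other words, for $|z|\le1/\rho$,
\[
 \big|[V_r\pm(V_y+zV)](\rho,0)-e^{\pm z\rho}(f_\pm+z\rho\lambda_\pm)\big|\le C\Theta(\rho).
\]
Cauchy's estimate on the circle $|z|=1/\rho$ gives \eqref{eq:key}.
\end{proof}

\subsection{One encoder variable}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\rho_0\ge1$ with $J\subset\varphi([-\rho_0,\rho_0])$ and set $R=9\rho_0$. The
coefficients are uniformly bounded on $J$, so it suffices to treat small $\varepsilon$.
Let $N$ be the largest odd integer with $\delta:=2^{-18N}\ge\varepsilon^{1/3}$. Then $N$ is
large and $N\ge c\log(2+1/\varepsilon)$.

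\textbf{Step 1: traces.} By Lemma~\ref{lem:diff}, $|\Delta d_n|\le C\delta$ on $[0,\tau]$.
At $t=0$ this gives $|\Delta\mu(0)|+|\Delta\sigma(0)|\le C\delta$. In particular
$\tilde\sigma(0)>\sigma(0)/2$, so Section~\ref{sec:wave} applies to both equations with
uniform constants. By Lipschitz continuity,
\begin{equation}\label{eq:near}
 |\Delta\mu|+|\Delta\sigma|\le C/N\quad\text{on }\varphi([-1/N,1/N]).
\end{equation}
By \eqref{eq:alip} and \eqref{eq:trans}, Lemma~\ref{lem:inv} applies to $\Delta a_n$. Thus
\begin{equation}\label{eq:traces}
 \rho^{-n}|\Delta a_n(\rho)|\le C/N\qquad\text{for }1/N\le\rho\le\rho_0,\quad n\le3 .
\end{equation}

\textbf{Step 2: separation of the four unknowns.} Let $\rho_*$ be the largest admissible
number in $(0,\rho_0]$, and let $1/N\le\rho\le\rho_*$. Adding the two cases of
\eqref{eq:key} gives
\[
 2\begin{pmatrix}\Delta a_0(\rho)\\ \Delta a_1(\rho)/\rho\\
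 \Delta a_2(\rho)/\rho^2\\ \Delta a_3(\rho)/\rho^3\end{pmatrix}
 =\begin{pmatrix}f_++f_-\\ (f_+-f_-)+(\lambda_++\lambda_-)\\
 (f_++f_-)+2(\lambda_+-\lambda_-)\\ (f_+-f_-)+3(\lambda_++\lambda_-)\end{pmatrix}
 +O(\Theta(\rho)).
\]
Rows one and three determine $f_++f_-$ and $\lambda_+-\lambda_-$. Rows two and four
determine $f_+-f_-$ and $\lambda_++\lambda_-$. Since $|B|\le C$, we conclude from
\eqref{eq:traces} that
\begin{equation}\label{eq:volterra}
 \theta(\rho)\le C/N+C\Theta(\rho)\qquad\text{for }1/N\le\rho\le\rho_* .
\end{equation}

\textbf{Step 3: continuation.} By \eqref{eq:near}, the set $|y|\le1/N$ contributes at
most $C/N$ to $\Theta(\rho)$ when $\rho\ge1/N$. Elsewhere we use
$\omega_\rho(y)\le\omega_{|y|}(y)$. So \eqref{eq:volterra} implies
\[
 \theta(\rho)\le\frac CN+C\int_{1/N}^\rho\theta(s)\dd s .
\]
Gr\"onwall's lemma and \eqref{eq:near} give $|\Delta\mu|+|\Delta\sigma|\le C/N$ on
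$\varphi([-\rho_*,\rho_*])$, with $C$ independent of $\rho_*$. For large $N$ it follows that
$\tilde\sigma>\sigma/2$ on this interval. By maximality, $\rho_*=\rho_0$, which proves the
estimate.

If the data agree, let $\varepsilon\to0$ and exhaust $I$ by compact sets. The statement
about the solutions follows from pathwise uniqueness.
\end{proof}

\begin{corollary}[Four mixed moments imply strong convergence]\label{cor:conv}
Let $(\mu,\sigma)$ be as in Theorem~\ref{thm:main}. Assume that $\mu\ge0$ at the left
endpoint of $I$ and $\mu\le0$ at the right endpoint, whenever these are finite. Let
$X^j$ solve \eqref{eq:sde} with coefficients $(\mu_j,\sigma_j)\in\cC(K)$. If
$\E[X^j_tW_t^n]\to\E[X_tW_t^n]$ for all $t\le\tau$ and $n\le3$, then
$\E[\sup_{t\le T}|X^j_t-X_t|^2]\to0$.
\end{corollary}

\begin{proof}
If $l$ is a finite left endpoint of $I$, then $\sigma(l)=0$. So $X-l$ solves a linear
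equation with bounded adapted coefficients and source $\mu(l)\ge0$, and it stays
positive by variation of constants. The right endpoint is analogous. Hence $X$ stays in
$I$.

By \eqref{eq:Md} the mixed moments are equi-Lipschitz, so they converge uniformly on
$[0,\tau]$. By Theorem~\ref{thm:main}, $(\mu_j,\sigma_j)\to(\mu,\sigma)$ on $I$. Doob's
inequality and Gr\"onwall's lemma give
\[
 \E\Big[\sup_{t\le T}|X^j_t-X_t|^2\Big]
 \le C\int_0^T\E\big[(|\mu_j-\mu|^2+|\sigma_j-\sigma|^2)(X_t)\big]\dd t,
\]
and the right-hand side tends to zero by dominated convergence.
\end{proof}

\subsection{The full encoder}

The remaining encoder variables give access to the spatial derivative of the wave at
$x_0$. The two incoming waves can then be observed separately.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Letting $N\to\infty$ in Lemma~\ref{lem:inv} with $n=0$ gives the following fact.
\begin{itemize}
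\item[$(*)$] Let $a$ be locally Lipschitz on $[0,\infty)$. If for every $R$ we have
$|\int_0^Rg_t\,a\dd r|\le C_Re^{-R^2/(8t)}$ on $(0,\tau]$, then $a=0$.
\end{itemize}
By \eqref{eq:cM} and \eqref{eq:Md}, $\Delta d_0=\Delta d_1=0$ on $[0,\tau]$. Hence
$\Delta\mu(0)=\Delta\sigma(0)=0$, and $\Delta a_0=\Delta a_1=0$ by \eqref{eq:trans} and $(*)$.

For $s<t$, It\^o's formula gives
\[
 \partial_z^n\E[W_s\Xi_t]\big|_{z=0}=\partial_t\E[X_tW_t^nW_s],\qquad n=0,1 .
\]
The variables $W_s$ and $W_tW_s$ lie in the closed span of $\{\Psi_\alpha:|\alpha|\le2\}$.
So these two quantities are the same for both equations when $s<t\le\tau$.

Let $s\le t/2$, multiply the random variable in \eqref{eq:ito} by $W_s/s$ and take
expectations. The stochastic integral contributes
\[
 \frac1s\,\E\int_0^{s\wedge\zeta}e^{zW_u}(\sigma w_x+zw)(t-u,X_u)\dd u .
\]
By \eqref{eq:w}, on $[t/2,t]\times\varphi([-R,R])$ the function $\sigma w_x+zw$ is bounded
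by $C$ and has Lipschitz constant at most $Ct^{-3/2}$. Also
$\mathbb P(\zeta\le s)\le C\sqrt s$. Therefore
\[
 \big|s^{-1}\E[W_s\Xi_t]-(\sigma w_x+zw)(t,0)\big|
 \le Ct^{-3/2}\sqrt s+Cs^{-1/2}e^{-R^2/(8t)} .
\]
Take $s=\frac t2e^{-R^2/(8t)}$ and multiply by $t$. Using \eqref{eq:w} and
$-tg_t'=rg_t$, we find
\[
 \Big|\frac ts\E[W_s\Xi_t]-2\int_0^Rg_t(r)\,r\,(\sigma h_x+zh)(r,0)\dd r\Big|
 \le Ce^{-R^2/(16t)} .
\]
Subtract the same estimate for the second equation and apply Cauchy's estimate in $z$.
Since $\sigma(0)=\tilde\sigma(0)$, for $n=0,1$ the locally Lipschitz function
\[
 a(r)=r\,\partial_z^n(V_y+zV)(r,0)\big|_{z=0}
\]
satisfies $|\int_0^Rg_t\,a\dd r|\le C_Re^{-R^2/(16t)}$ for every $R$. Use this with $2R$ in
place of $R$, and note that $\int_R^{2R}g_t|a|\dd r\le C_Re^{-R^2/(2t)}$. Then $(*)$ gives
$a=0$.

Consequently the first term in \eqref{eq:key} vanishes for $n=0,1$ and both signs. So
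$|f_\pm|+|f_\pm\pm\lambda_\pm|\le C\Theta(\rho)$, and thus $\theta(\rho)\le C\Theta(\rho)$, for
all admissible $\rho$. Hence \eqref{eq:near} and \eqref{eq:volterra} hold for every large
$N$. Step~3 of the previous proof, with $N\to\infty$, gives the claim.
\end{proof}

\subsection{Systems and time-dependent coefficients}

\begin{proposition}\label{prop:systems}
Let $q\in\mathbb N$. In each of the following two classes there is a uniformly elliptic
SDE, with smooth bounded coefficients and bounded derivatives, whose solution differs
from $W$ but has the same trunk functions as $W$ for all $|\alpha|\le q$:
\begin{enumerate}
\item autonomous equations in $\R^d$, $d\ge2$, driven by a $d$-dimensional $W$;
\item scalar equations with time-dependent coefficients.
\end{enumerate}
\end{proposition}

\begin{proof}
The chaos expansion of a function of $W_t$ is its Hermite expansion in $W_t/\sqrt t$.
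So it suffices to take $X_t=W_t+\eta\,\psi(t,W_t)$ with $\psi\not\equiv0$, where
$\psi(t,W_t)$ is orthogonal to all polynomials of degree at most $q$ in $W_t$.

In the first case let $\psi(y)=(\beta(r)\cos((q+1)\vartheta),0,\dots,0)$. Here
$(r,\vartheta)$ are the polar coordinates of $(y_1,y_2)$, and
$0\ne\beta\in C_c^\infty((1,2))$. Orthogonality holds because polynomials of degree at most
$q$ contain only angular frequencies up to $q$.

In the second case let $\psi(t,y)=\gamma(t)\beta(y/\sqrt t)$. Here
$0\ne\gamma\in C_c^\infty((0,T))$, and $0\ne\beta\in C_c^\infty(\R)$ satisfies the $q+1$ linear
conditions $\int\beta H_ng_1=0$, $n\le q$.

For small $\eta$, the map $y\mapsto y+\eta\psi$ is a diffeomorphism with derivative close to
the identity. It\^o's formula then shows that $X$ solves an equation of the stated kind.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples show that the main results are sharp. All processes start at $0$.

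\subsection{Number of trunk functions}

\begin{proposition}\label{prop:four}
Suppose that the functions $(c_n)_{n\in\mathcal S}$ on $[0,T]$ determine $(\mu,\sigma)$ among
all smooth Lipschitz pairs with $\sigma\ge1$. Then $\mathcal S$ contains $0$, $1$, an even
number $n\ge2$ and an odd number $n\ge3$.
\end{proposition}

\begin{proof}
The processes $W_t$ and $W_t+t$ differ only in $c_0$. The processes $W_t$ and $2W_t$
differ only in $c_1$.

Next let $\dd X=(2+\sin X)\dd W$ and $\dd\tilde X=(2-\sin\tilde X)\dd W$. As functionals of
the noise, $\tilde X(W)=-X(-W)$. So $\tilde c_n=(-1)^{n+1}c_n$. Since $c_0=0$, the trunk
functions can differ only for even $n\ge2$.

Finally, let $\dd X=\frac12X\dd t+\dd W$ and $\tilde X_t=\phi(W_t)$, where
\[
 \phi(y)=\frac{2(\cosh y-1)}y=2\int_0^1\sinh(uy)\dd u .
\]
We have $\phi'\ge1$ and $|\phi''|,|\phi'''|\le\phi'$. Thus $\tilde X$ solves \eqref{eq:sde}
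with the Lipschitz coefficients $\tilde\mu=\frac12\phi''\circ\phi^{-1}$ and
$\tilde\sigma=\phi'\circ\phi^{-1}\not\equiv1$. Both solutions are odd functionals of $W$, so
$c_n=\tilde c_n=0$ for even $n$. Moreover,
\[
 \E[X_tW_t]=\int_0^te^{(t-s)/2}\dd s=2(e^{t/2}-1)=\E[2(\cosh W_t-1)]=\E[\tilde X_tW_t].
\]
So the trunk functions can differ only for odd $n\ge3$.
\end{proof}

\subsection{Chaos order}

The equations $\dd X=\dd W$ and $\dd\tilde X=(1+\tilde X)\dd W$ have the solutions $W_t$ and
$e^{W_t-t/2}-1$. Both have mean zero and first chaos component $W_t$. Hence order two
cannot be replaced by order one in Theorem~\ref{thm:two}.

\subsection{Stability rate}

The logarithm in Theorem~\ref{thm:main} cannot be improved, even if all trunk functions
up to any fixed order are known. This is an exponential instability of the kind found
by Mandache \cite{Man} for the Schr\"odinger equation.

\begin{proposition}\label{prop:rate}
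Let $(\mu,\sigma)=(0,1)$ and $q\in\mathbb N$. There are constants $c,C_q>0$ such that for
every $N\ge1$ some pair $(\tilde\mu,\tilde\sigma)\in\cC(2)$ satisfies
\[
 \sup_{|\alpha|\le q}\ \sup_{t\le T}|x_\alpha(t)-\tilde x_\alpha(t)|\le C_q2^{-N},\qquad
 \sup_{[1,2]}|\mu-\tilde\mu|\ge\frac cN .
\]
\end{proposition}

\begin{proof}
Fix $0\ne\beta\in C_c^\infty((0,1))$ and let
\[
 \psi(y)=\eta N^{-3}\sum_{i=0}^N\xi_i\,\beta\big((N+1)(y-1)-i\big).
\]
Choose the $N+1$ numbers $\xi_i$ so that $\max_i|\xi_i|=1$ and $\int\psi(y)y^k\dd y=0$ for
$0\le k<N$. The derivatives of $\psi$ up to order three are $O(\eta)$, uniformly in $N$.
For a small fixed $\eta$, the map $\phi=\mathrm{id}+\psi$ is a diffeomorphism that preserves
$[1,2]$. The process $\tilde X=\phi(W)$ then has the coefficients
$(\frac12\psi'',\phi')\circ\phi^{-1}\in\cC(2)$, and $\sup_{[1,2]}|\tilde\mu|\ge c/N$.

The $n$th chaos component of $\tilde X_t-W_t=\psi(W_t)$ has norm
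\[
 \Big|\int_1^2\psi(y)\,g_t(y)H_n(y/\sqrt t)\dd y\Big| .
\]
On the complex disc $|y-\frac32|\le1$ we have $|\arg y|\le\arcsin\frac23<\frac\pi4$, so
$\operatorname{Re}y^2\ge c$. Hence $g_t(y)H_n(y/\sqrt t)$ is bounded there, uniformly in
$t>0$ and $n\le q$. Its Taylor polynomial of degree $N-1$ at $\frac32$ approximates it on
$[1,2]$ up to $C_q2^{-N}$, and $\psi$ is orthogonal to this polynomial.
\end{proof}

\section{Conclusion}

For an autonomous scalar SDE with Lipschitz coefficients and non-vanishing diffusion,
the chaos truncation with one encoder variable and four terms already determines the
solution. The further terms needed for an accurate SDEONet add no information in the
sense of uniqueness. Recovering them from the first four is, however, an ill-posed
problem. The coefficients depend on the data with the exact modulus
$1/\log(1/\varepsilon)$, and no fixed chaos order improves this. For systems and for
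time-dependent coefficients, arbitrarily high orders can carry new information.

One scalar case remains open. If the solution starts at a zero of $\sigma$, or is
carried across one by the drift, our argument does not identify the coefficients
beyond that zero, because it lies at infinite distance in the Lamperti coordinate.

\appendix
\section{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Let $\psi=(\mu+z\sigma)\circ\varphi-\mu(0)-z\sigma(0)$. For $r\ge0$ we solve d'Alembert's
equation
\[
 v(r,y)=\tfrac12\big(\psi(y+r)+\psi(y-r)\big)+(\mathcal Kv)(r,y),
\]
where
\[
 (\mathcal Kv)(r,y)=\frac12\int_0^r\int_{|y'-y|\le r-s}\big(2(b+z)v_y+z^2v\big)(s,y')\dd y'\dd s .
\]
Let $\rho\le R$ and $|z|\le1/\rho$. Put $[v](r)=\rho^{-1}\sup|v(r,\cdot)|+\Lip(v(r,\cdot))$,
both taken over $|y|\le2\rho-r$. On $[-2\rho,2\rho]$ we have $|\psi|\le C$ and
$\Lip(\psi)\le C/\rho$. The integrand of $\mathcal Kv$ is bounded by $C[v](s)/\rho$. Hence
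\[
 [\mathcal Kv](r)+\|\partial_r\mathcal Kv(r,\cdot)\|_\infty\le\frac C\rho\int_0^r[v](s)\dd s .
\]
For the $k$th term of the Neumann series, the left-hand side is thus at most
$(C/\rho)(Cr/\rho)^k/k!$. The series converges in the Lipschitz norm, and its sum
satisfies $|v|\le C$ and $\Lip(v)\le C/\rho$. Its terms are polynomials in $z$ and do not
depend on $\rho$. The same estimates, with other constants, hold on any bounded set of
$(r,y,z)$. So $v$ is defined for all $r\ge0$ and $y$, and is entire in $z$.

Extend $v$ evenly in $r$. Then $v_{rr}=A_zv$ in the sense of distributions on $\R^2$, and
$v(0,\cdot)=\psi$. Let $u(r,y)=\int_0^rv(s,y)\dd s$. The distribution $u_{rr}-A_zu$ has zero
$r$-derivative and is odd in $r$, so it vanishes. On $\cD_{2\rho}$ we have $|u|\le C\rho$ and
$|u_y|\le C$. Therefore
\[
 u_{rr}=v_r,\qquad u_{ry}=v_y,\qquad u_{yy}=v_r-2(b+z)u_y-z^2u
\]
are all bounded by $C/\rho$. In particular $u\in C^{1,1}_{\rm loc}$. The function
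\[
 h=u+(\mu(0)+z\sigma(0))\frac{\sinh(zr)}z
\]
solves the stated problem. The derivative $h_y$ is entire in $z$, being a locally uniform
limit of difference quotients. The bounds on $h_x$ and $h_{xx}$ follow from
$\sigma h_x=u_y$ and $\sigma^2h_{xx}=u_{yy}-\varphi''h_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
It\^o's formula holds for the $C^{1,1}_{\rm loc}$ function $\varphi^{-1}$. It shows that, up
to time $\zeta$, the process $\varphi^{-1}(X)$ is $W$ plus a drift bounded by some $C_0$. So
\[
 \mathbb P(\zeta\le t)\le2\exp\Big(-\frac{(R-C_0t)_+^2}{2t}\Big)\le2e^{C_0R}e^{-R^2/(2t)} .
\]

Use Lemma~\ref{lem:wave} with $\rho$ and $R$ both replaced by $R+1$. On
$(0,T]\times\varphi([-R,R])$ the functions $w$ and $w_x$ are bounded, because $h_r$ is
bounded and Lipschitz. For the same reason, $w(t,\cdot)\to\mu+z\sigma$ uniformly as $t\to0$.
The second formula in \eqref{eq:w} shows that $w_x$ is continuous for $t>0$ and that
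\[
 A_zw=-\int(g_t\chi)'h_{rr}\dd r=\int(g_t\chi)''h_r\dd r .
\]
The last integral is continuous in $(t,x)$. By the first form of $A_z$ in \eqref{eq:A}, so
is $w_{xx}$. Since $\partial_tg_t=\frac12g_t''$ and $\chi'$ vanishes on $[-R,R]$,
\[
 \big|\tfrac12A_zw-\partial_tw\big|=\frac12\Big|\int(2g_t'\chi'+g_t\chi'')h_r\dd r\Big|
 \le Ce^{-R^2/(4t)} .
\]

Apply It\^o's formula to $w(t-u,X_u)e^{zW_u}$ for $u\le t'\wedge\zeta$, and let $t'\uparrow t$.
The random variable in \eqref{eq:ito} is then seen to equal
\[
 \big(\Xi_t-w(t-\zeta,X_\zeta)e^{zW_\zeta}\big)\mathbf 1_{\{\zeta<t\}}
 +\int_0^{t\wedge\zeta}e^{zW_u}\big(\tfrac12A_zw-\partial_tw\big)(t-u,X_u)\dd u .
\]
By H\"older's inequality, its $L^2$ norm is at most
$C\,\mathbb P(\zeta<t)^{1/4}+Ce^{-R^2/(4t)}$. This proves \eqref{eq:ito}.

Now take expectations. The region $|r|>R$ contributes $O(e^{-R^2/(2t)})$ to $w(t,0)$, and
$h_r$ is even in $r$. Cauchy's estimate on $|z|=1/(R+1)$ gives \eqref{eq:trans}.
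\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
We may assume $\Lambda=1$. We build an approximate identity at $r=\rho$ from heat kernels
with small times, by multiplying a Jackson-type kernel with a factor that removes the
low powers. Let $T_N$ be the Chebyshev polynomial. Since $N$ is odd,
\[
 p(x)=\big(4x(1-x)\big)^N\Big(\frac{T_N(2x-1)}{N(2x-1)}\Big)^4=\sum_{j=N}^{6N-4}\gamma_jx^j
\]
is a polynomial. For $|x|=1$ we have $1\le|2x-1|\le3$ and $|T_N(2x-1)|\le7^N$. By Cauchy's
estimate,
\[
 \sum_j|\gamma_j|\le5N\cdot8^N7^{4N}N^{-4}\le2^{15N}.
\]

For $u\ge0$ put $k(u)=p(2^{-u^2})$ and $s=2^{1-u^2}-1$. Then
\[
 k(u)=(1-s^2)^N\Big(\frac{\sin(N\arcsin s)}{Ns}\Big)^4\ge0,\qquad
 c\min\{|u-1|,1\}\le|s|\le C|u-1| .
\]
It follows that $k\ge c$ where $|s|\le1/N$. Since $1-s^2\le4\cdot2^{-u^2}$, we also have
\[
 k(u)\le C\,2^{-u^2}\big(1+N\min\{|u-1|,1\}\big)^{-4}.
\]
Consequently,
\[
 Z:=\int_0^{R/\rho}k(u)\dd u\ge\frac cN,\qquad
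 \int_0^\infty k(u)\,|u-1|(1+u^2)\dd u\le\frac C{N^2}.
\]
The first hypothesis gives $|a(\rho u)-a(\rho)|\le C(\rho^n+\delta)|u-1|(1+u^2)$. Therefore
\begin{equation}\label{eq:bias}
 \Big|a(\rho)-\frac1Z\int_0^{R/\rho}k(u)a(\rho u)\dd u\Big|\le C\,\frac{\rho^n+\delta}N .
\end{equation}

Let $t_j=\rho^2/(2j\log2)$, so that $2^{-jr^2/\rho^2}=\sqrt{2\pi t_j}\,g_{t_j}(r)$. For
$j\ge N$ we have $t_j\le\tau$, $\sqrt{t_j}\le\rho$ and
$e^{-R^2/(8t_j)}=2^{-jR^2/(4\rho^2)}\le\delta$. By the second hypothesis,
\[
 \Big|\int_0^{R/\rho}k(u)a(\rho u)\dd u\Big|
 =\Big|\sum_j\gamma_j\frac{\sqrt{2\pi t_j}}\rho\int_0^Rg_{t_j}\,a\dd r\Big|
 \le C\,2^{15N}\delta=C\,8^{-N}.
\]
With \eqref{eq:bias} this gives $|a(\rho)|\le C(\rho^n/N+N8^{-N})$. For $\rho\ge1/N$ we have
$N8^{-N}\le CN^{-4}\le C\rho^n/N$, which completes the proof.
\end{proof}

\end{document}
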